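# Intermediary states in existentially quantified CTL\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structure semantics of quantified CTL, propositions label states and not transitions. Encodings of games therefore put an intermediary state on each move. We ask what these states add to *existential* formulas $\exists p_1\dots\exists p_n.\varphi$, with $\varphi$ in CTL\*, over finite Kripke structures. Without them, such formulas already express all ω-regular path properties. With them, a property and its complement are both expressible exactly when the property is definable in the modal μ-calculus, and no bound on the temporal height suffices for this. We then prove two dichotomies. On a class of graphs, the winner of reachability games is existentially definable without intermediary states iff the whole μ-calculus is, iff the class has bounded star chromatic number. A least fixpoint of negation-free rules whose only modality is EX is existentially definable without intermediary states iff it is already definable in ECTL\*.

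## 1 Introduction

Propositional quantifiers were added to temporal logic by Sistla [17]. Over infinite words their effect is well understood. One existential block in front of an LTL formula of constant height gives every ω-regular language, because the new propositions can describe a run of an automaton. The same idea works for branching time when the propositions label the execution tree.

In the *structure semantics* [12, 14] the propositions label the finite structure itself, and two obstacles appear. A state is reached along many paths, with different automaton states, but has only one label. Moreover, a label on a state does not single out a transition. With arbitrary alternation of quantifiers this does no harm: QCTL and QCTL\* both have the power of MSO on the reachable part [14]. It matters for existential formulas, introduced by Kupferman [12], where the labelling is a certificate for the property.

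Hossain and Laroussinie [10] meet the second obstacle twice in their work on QCTL and QBF solvers, when they encode sabotage logic and the game of Nim. Both times they change the model by placing *intermediary states* on transitions. We ask when this change is necessary, and what it makes expressible. For existential formulas with a CTL\* matrix, we obtain the following answers.

* The first obstacle can always be overcome: Büchi automata can be replaced by LTL formulas, without changing the structure (Theorem 1).
* With intermediary states, the properties that are existential and have an existential complement are exactly those of the μ-calculus (Theorem 4).
* On a class of graphs, intermediary states can be avoided for reachability games, or equivalently for the whole μ-calculus, iff the class has bounded star chromatic number (Theorem 7).
* For least fixpoints of negation-free EX-rules, they can be avoided iff the property is definable by nested regular path quantifiers (Theorem 9).
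* The flattening of CTL to temporal height 2 used in [10] has no existential analogue for CTL\*, at any fixed height, even with intermediary states (Theorem 10).

Labelling edges and labelling vertices have been compared before in other logics. Ajtai and Fagin [1] showed that directed reachability is not in monadic NP, although it is on graphs of bounded degree. Reachability is built into our matrices, so their lower bound does not apply here. Courcelle [3] showed that full MSO can simulate edge-set quantifiers on every class of bounded degeneracy. Our threshold is different: subdivided cliques are 2-degenerate and lie on the negative side. Janin and Lenzi [9] matched the first two levels of the monadic hierarchy with the first two levels of the fixpoint hierarchy, over arbitrary graphs. To our knowledge, the questions above have not been studied for existential formulas in the structure semantics.

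Section 2 gives the definitions. Section 3 contains the translations into existential formulas, and Section 4 the lower bounds and the dichotomies.

## 2 Definitions

### 2.1 Kripke structures

A *Kripke structure* $K=(V,E,\ell)$ has a finite set $V$ of states, transitions $E\subseteq V\times V$ and a labelling $\ell:V\to 2^{AP}$, with $AP$ finite. Every state has a successor. Paths are infinite unless we say otherwise. A *property* is a class of pairs $(K,x)$ with $x\in V$.

The structure $K^\circ$ is obtained by replacing each transition $(x,y)$ with two transitions $x\to(x,y)\to y$. The *intermediary state* $(x,y)$ carries only a fresh proposition $\mathsf{inter}$.

An undirected graph $G$ *carries* $K$ if the states of $K$ are vertices of $G$ and every transition is a self-loop or follows an edge of $G$. An edge may be used in both directions. The *star chromatic number* of $G$ is the least number of colours in a proper colouring with no two-coloured path on four vertices. It is bounded on classes of bounded degree and on proper minor-closed classes [16]. The *subdivision* of a graph has one new vertex on each edge.

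### 2.2 Logics

We use the standard syntax of LTL, CTL, CTL\* and the modal μ-calculus. The logic ECTL\* is built from propositions with Boolean operators and formulas $\mathsf E\mathcal A(\theta_1,\dots,\theta_r)$. Such a formula says that, along some path, the sequence of truth values of $\theta_1,\dots,\theta_r$ is accepted by the Büchi automaton $\mathcal A$. ECTL\* contains CTL\* and translates into the μ-calculus [5].

The *path height* of a CTL\* formula is the largest nesting of temporal operators in one of its path formulas, where state subformulas count as atoms. CTL formulas have path height at most 1.

**Definition 1.** An *existential formula* has the form $\Phi=\exists P.\varphi$, with $P$ a finite set of fresh propositions and $\varphi$ in CTL\*. It holds at $(K,x)$ if $\varphi$ holds there for some labelling of the states of $K$ by $P$.

A property $L$ is *existential* if $L=\{(K,x): K,x\models\Phi\}$ for such a $\Phi$. It is *existential with intermediary states* if $L=\{(K,x):K^\circ,x\models\Phi\}$ for such a $\Phi$.

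### 2.3 Motivating example

In a reachability game, Eve moves at the states labelled $t$, Adam moves at the others, and Eve wants to reach $w$. She wins from the states satisfying
$$\mathsf{Win}=\mu X.\; w\vee(t\wedge \mathsf{EX}\,X)\vee(\neg t\wedge\mathsf{AX}\,X).$$
The encoding of Nim in [10] shows that $\mathsf{Win}$ is existential with intermediary states. In our notation it reads
$$\exists m.\ \mathsf{AG}(t\Rightarrow \mathsf{EX}\,m)\wedge \mathsf{AG}(\neg t\wedge\neg\mathsf{inter}\Rightarrow\mathsf{AX}\,m)\wedge \mathsf{AF}\big(w\vee(\mathsf{inter}\wedge\neg m)\big).$$
The only cycles of Nim are loops on final positions, so there one could instead guess the winning region and check it locally. For general games, we shall see that no existential formula works on the original structure.

## 3 Translations into existential formulas

### 3.1 Overview

We cannot label a state with *the* state of an automaton. We label it instead with a *linear order* on all the automaton states. Runs that respect these orders cannot count modulo an integer, so LTL can describe them. Ranking the vertices of a product is a classical device [13], and recording only the relative order of numerical values is used in size-change termination [2].

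### 3.2 Sorting the states of an automaton

**Theorem 1.** *Every formula $\exists P.\theta$ with $\theta$ in ECTL\* is equivalent, on all finite Kripke structures, to an existential formula.*

Let $Q$ and $\Sigma$ be finite sets, and let each letter $c\in\Sigma$ determine a linear order $\le_c$ on $Q$. A family of relations $R_{cd}\subseteq Q\times Q$, for $c,d\in\Sigma$, is *min-closed* if
$$(q,q'),(r,r')\in R_{cd}\quad\text{implies}\quad(\min\nolimits_c(q,r),\min\nolimits_d(q',r'))\in R_{cd}.$$
An *$R$-run* on $c_0c_1\dots$ is a finite or infinite sequence $q_0q_1\dots$ with $(q_i,q_{i+1})\in R_{c_ic_{i+1}}$.

**Lemma 2.** *Let $R$ be min-closed, $q\in Q$ and $T\subseteq Q\times\Sigma$. The following conditions on $c_0c_1\dots$ are definable in LTL:*

1. *some infinite $R$-run from $q$ has $(q_i,c_i)\in T$ infinitely often;*
2. *some finite $R$-run $q_0\dots q_n$ from $q$ has $(q_n,c_n)\in T$.*

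**Proof.** A Büchi automaton is *aperiodic* if, for some $m$ and all words $u$, the words $u^m$ and $u^{m+1}$ connect the same pairs of states. The language of such an automaton is LTL-definable [6, Theorem 1.1].

For (1), take the automaton with states $Q\times\Sigma$, initial states $\{q\}\times\Sigma$ and accepting set $T$. It has a $c$-transition from $(r,c)$ to $(r',d)$ whenever $(r,r')\in R_{cd}$. For (2), add a sink looping on every letter, make it the only accepting state, and add a $c$-transition to it from each $(r,c)\in T$.

Consider a computation on $u^m$, where $m>|Q|$ and $u$ starts with the letter $c$. We claim that $u^{m+1}$ connects the same endpoints. This is clear if the computation ends in the sink. Otherwise every copy of $u$ starts in $Q\times\{c\}$, so the computation contains a cycle
$$(r_1,c)\xrightarrow{u}\cdots\xrightarrow{u}(r_j,c)\xrightarrow{u}(r_1,c).$$
The positionwise minimum of these $j$ computations is a computation on $u$ from $(r,c)$ to itself, where $r$ is the least of the $r_i$. Inserting this loop proves the claim.

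Thus the relations defined by $u^m$ increase with $m$ once $m>|Q|$. When two consecutive ones agree, so do all later ones. They therefore stabilise after a number of steps bounded independently of $u$. □

**Proof of Theorem 1.** Give each subformula of $\theta$ a fresh proposition, as in the flattening of [10]. Existential formulas are closed under conjunction and existential quantification. It therefore suffices to express $\mathsf{AG}(\kappa\Leftrightarrow\mathsf E\mathcal A)$, where $\mathcal A=(Q,q_0,\delta,F)$ reads state labels.

The *product* has an edge $(x,q)\to(y,q')$ when $(x,y)\in E$ and $q'\in\delta(q,\ell(x))$. A pair is *live* if some path of the product from it visits $V\times F$ infinitely often. So $\mathsf E\mathcal A$ holds at $x$ iff $(x,q_0)$ is live.

We quantify over propositions $l_q$ for $q\in Q$, and over propositions whose every valuation encodes two linear orders $\le^+$ and $\le^-$ on $Q$. Let $\Sigma$ be the set of extended labels, and define:

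* $(q,q')\in R^+_{cd}$ iff $q'\le^+_d r$ for some $r\in\delta(q,c)$;
* $(q,q')\in R^-_{cd}$ iff $q'\in\delta(q,c)$ and $q'$ is the $\le^-_d$-least element of $\bigcup\{\delta(r,c): r\ge^-_c q\}$.

The family $R^+$ is min-closed for $\le^+$, since it is closed downwards in its second argument. The family $R^-$ is min-closed for $\le^-$, since each $R^-_{cd}$ is a monotone partial function. Whatever the orders are, every run of $\mathcal A$ is an $R^+$-run, and every $R^-$-run is a run of $\mathcal A$.

By Lemma 2, an LTL formula $\psi^+$ says that some $R^+$-run from $q_0$ visits $F$ infinitely often. Likewise, an LTL formula $\psi^-_q$ says that some finite $R^-$-run from $q$ ends in a state $f\in F$ at a position labelled $l_f$. Let $\mathsf{step}_q$ be the CTL formula saying that $\mathsf{EX}\,l_{q'}$ holds for some $q'\in\delta(q,c)$, where $c$ is the current label. Our matrix is
$$\mathsf{AG}\Big[(\kappa\Leftrightarrow l_{q_0})\wedge(\mathsf E\psi^+\Rightarrow\kappa)\wedge\bigwedge_{q\in Q}\big(l_q\Rightarrow \mathsf{step}_q\wedge\mathsf E\psi^-_q\big)\Big].$$

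*Soundness.* Suppose the matrix holds, and let $x$ be reachable. If $\mathsf E\mathcal A$ holds at $x$, then so does $\mathsf E\psi^+$, and hence $\kappa$. If $\kappa$ holds at $x$, then so does $l_{q_0}$. Using the formulas $\mathsf E\psi^-_q$ and $\mathsf{step}_q$ alternately, we build an accepting path of the product from $(x,q_0)$.

*Completeness.* Suppose $\mathsf{AG}(\kappa\Leftrightarrow\mathsf E\mathcal A)$ holds. Put $l_q$ at $x$ iff $(x,q)$ is live. This satisfies the first conjunct and the requirements $\mathsf{step}_q$.

Let $\rho(x,q)$ be the supremum of the number of visits to $V\times F$ along finite product paths from $(x,q)$. It is finite iff $(x,q)$ is not live. At each $x$, choose $\le^+$ to sort $Q$ by increasing $\rho(x,\cdot)$. Every product edge, and therefore every $R^+$-step along a transition, satisfies
$$\rho(x,q)\ge\rho(y,q')+[q\in F].$$
So $\mathsf E\psi^+$ fails at $x$ when $(x,q_0)$ is not live.

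For $\le^-$, run a backward breadth-first search in the product from the live pairs of $V\times F$. Order the pairs by discovery, with the undiscovered ones last, and restrict this order to each $\{x\}\times Q$. Suppose $(x,q)$ was discovered from $(y,q')$. If some $r\ge^- q$ at $x$ had a successor $r'\in\delta(r,\ell(x))$ with $r'<^-q'$ at $y$, then $(y,r')$ would be processed before $(y,q')$. Hence $(x,r)$ would be discovered strictly before $(x,q)$, a contradiction. Thus the edges of the search forest are $R^-$-steps. Every live pair $(x,q)$ is discovered, so $\mathsf E\psi^-_q$ holds at $x$. □

The translation uses $O(n\log n)$ propositions for an automaton with $n\ge2$ states, independently of the structure.

### 3.3 Selecting transitions with colours

**Definition 2.** $K$ is *$k$-selectable* if, for every function $f$ choosing a successor of each state, there is a colouring of $V$ with $k$ colours in which $f(x)$ is the only successor of $x$ of its colour, for every $x$.

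**Proposition 3.** *For every μ-calculus formula $\theta$ and every $k$, some existential formula is equivalent to $\theta$ on all $k$-selectable structures.*

**Proof.** Take $\theta$ guarded and in negation normal form. It holds iff Eve has a positional winning strategy in the evaluation parity game, whose positions pair a state with a subformula [8].

We use quantified propositions to give each state a choice for every disjunction of $\theta$. For every subformula $\mathsf{EX}\alpha$, the state also gets an *own* $\alpha$-colour and a *requested* $\alpha$-colour, both in $\{1,\dots,k\}$. A play is *compatible* if Eve follows the choices at disjunctions and, at $\mathsf{EX}\alpha$, moves to a state whose own $\alpha$-colour is the requested one. We require that:

* every reachable state has, for each $\mathsf{EX}\alpha$, a successor of the requested colour;
* no path from the initial state supports a compatible play lost by Eve, where a finite play uses a prefix of the path.

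An automaton can guess a play along a path, check compatibility and check the losing condition. Both requirements are therefore in ECTL\*.

If they hold, Eve wins by playing compatibly. Conversely, a positional winning strategy gives a choice function for each $\mathsf{EX}\alpha$. With the colourings of Definition 2, the compatible plays are exactly the plays of this strategy. Theorem 1 concludes the proof. □

### 3.4 Expressive power with intermediary states

**Theorem 4.** *A property of finite Kripke structures and its complement are both existential with intermediary states iff the property is definable in the μ-calculus.*

The "if" direction rests on Theorem 1. The converse is an application of known results on the μ-calculus.

**Proof.** Every $K^\circ$ is 2-selectable: give the chosen intermediary states a colour of their own, and note that intermediary states have only one successor. Doubling the modalities of a formula $\theta$ gives a formula that holds at $(K^\circ,x)$ iff $\theta$ holds at $(K,x)$. Apply Proposition 3 to this formula and to its negation.

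Conversely, let $\exists P.\varphi$ and $\exists P'.\varphi'$ define $L$ and its complement, with $P\cap P'=\emptyset$. Let $\hat P$ be a fresh copy of $P$. For a structure $K$ over $AP\cup P\cup\hat P$, let $K^\bullet$ be $K^\circ$ in which each intermediary state $(x,y)$ takes as its $P$-label the $\hat P$-label of $y$.

Some ECTL\* formula $\hat\varphi$ holds at $(K,x)$ iff $\varphi$ holds at $(K^\bullet,x)$. To see this, translate each state subformula of $\varphi$ inductively into two formulas evaluated at $y$. One gives its value at $y$, and the other its value at any intermediary state entering $y$. For a path quantifier, an automaton reads two positions of $K^\bullet$ for each position of $K$. Define $\hat\varphi'$ in the same way, and regard both as μ-calculus formulas.

The formula $\hat\varphi\wedge\mathsf{AG\,EX}\top\wedge\hat\varphi'$ has no finite model, since one would give a member of both $L$ and its complement. By the finite model property [11], it has no model. Craig interpolation for the μ-calculus [4] gives $\theta$ over $AP$ such that
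$$\hat\varphi\wedge\mathsf{AG\,EX}\top\models\theta\qquad\text{and}\qquad\hat\varphi'\models\neg\theta.$$

Let $(K,x)\in L$, and fix a $P$-labelling of $K^\circ$ satisfying $\varphi$. Form a structure $\tilde K$ on $\{x\}\cup E$, with transitions $x\to(x,y)$ and $(u,v)\to(v,w)$. The state $x$ keeps its label. The state $(u,v)$ takes its $(AP\cup P)$-label from $v$, and its $\hat P$-label from the intermediary state $(u,v)$.

Then $\tilde K^\bullet$ is bisimilar to the labelled $K^\circ$ over the propositions of $\varphi$. So $\tilde K,x\models\hat\varphi$, and hence $\tilde K,x\models\theta$. Since $\tilde K$ and $K$ are bisimilar over $AP$, we get $K,x\models\theta$. The same argument with $\varphi'$ shows that $\theta$ fails outside $L$. □

## 4 Limits of existential formulas

### 4.1 Profiles

Fix a CTL\* formula $\varphi$, with temporal operators $\mathsf X$ and $\mathsf U$, and a structure $K$ labelled with all its propositions. Let $\lambda(s)$ be the set of state subformulas of $\varphi$ true at $s$.

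The *type* of an infinite word of such sets is the set of subformulas of $\varphi$ it satisfies, when state subformulas are read as atoms. There are at most $N=2^{|\varphi|}$ types. By the expansion law for Until, the type of a word is determined by its first letter and the type of the rest.

The *profile* of $s$ is the set of types of the words $\lambda(\pi)$, for the paths $\pi$ from $s$. It determines $\lambda(s)$, and there are at most $2^N$ profiles.

**Lemma 5.** *Let $h$ be a label-preserving map from the states of a structure $K'$ to those of $K$. Suppose that, for every $s$, the types of the words $\lambda(h(\pi))$, for the paths $\pi$ of $K'$ from $s$, form exactly the profile of $h(s)$. Then $K',s\models\varphi$ iff $K,h(s)\models\varphi$.*

**Proof.** We use induction on state subformulas. The only nontrivial case is $\mathsf E\psi$. By induction, a path $\pi$ of $K'$ satisfies $\psi$ iff $\psi$ is in the type of $\lambda(h(\pi))$. So $\mathsf E\psi$ holds at $s$ iff some type in the profile of $h(s)$ contains $\psi$. □

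For every state, fix one path of each type in its profile. We call these at most $N$ paths its *representatives*.

**Lemma 6.** *Let $y\ne z$ be successors of $x$ with the same profile. If no representative of $y$ uses the transition $(x,z)$, then deleting this transition preserves the truth value of $\varphi$ at every state.*

**Proof.** Consider a path that uses $(x,z)$. At the first use, go to $y$ instead, and continue with the representative whose type is that of the abandoned suffix. The new path has the same type and avoids $(x,z)$. Thus no type is lost, and none is gained. Apply Lemma 5 with the identity map. □

### 4.2 Classes of graphs

**Theorem 7.** *For a class $\mathcal C$ of finite graphs, the following are equivalent:*

1. *$\mathcal C$ has bounded star chromatic number;*
2. *every μ-calculus formula is equivalent to an existential formula on the structures carried by graphs of $\mathcal C$;*
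3. *$\mathsf{Win}$ is equivalent to an existential formula on these structures.*

We use a result of Dvořák [7], who states it for the acyclic chromatic number. Appendix A proves the form we need.

**Lemma 8.** *If $\mathcal C$ has unbounded star chromatic number, then its members contain, as subgraphs, subdivisions of graphs of arbitrarily large chromatic number.*

**Proof of Theorem 7.** *(1) ⇒ (2).* Let $\gamma$ be a star colouring, with $k$ colours, of a graph carrying $K$. Let $f$ choose successors. Give each state $y$ the colour
$$\big(\gamma(y),\ \{\gamma(x):f(x)=y\}\big).$$
Suppose that $y=f(x)$ and another successor $z$ of $x$ get the same colour. Neither equals $x$, since $\gamma$ is proper. There is $x'\neq x$ with $f(x')=z$ and $\gamma(x')=\gamma(x)$. Then $y,x,z,x'$ is a two-coloured path, a contradiction. So $K$ is $k2^k$-selectable, and Proposition 3 applies.

*(2) ⇒ (3)* is immediate.

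*(3) ⇒ (1).* Suppose that $\exists P.\varphi$ defines $\mathsf{Win}$ and that (1) fails. By Lemma 8, some member of $\mathcal C$ contains the subdivision of a connected graph $H$ with $\chi(H)>(N+1)2^N$. Orient $H$ acyclically with a single source, for example along a breadth-first order.

Build a game whose initial state is the source. The vertices of $H$ belong to Adam. Each sink has a self-loop and the label $w$. Each arc $(y,z)$ gives a state $x_{yz}$ of Eve, with transitions
$$y\to x_{yz},\qquad x_{yz}\to y,\qquad x_{yz}\to z.$$
Eve wins by always moving forward. Fix a labelling that satisfies $\varphi$.

Mark the arc $(y,z)$ if a representative of $y$ uses $x_{yz}\to z$. After such a transition a path never returns to $y$, so at most $N$ arcs leaving $y$ are marked. The marked arcs thus form an $(N+1)$-colourable graph. Some unmarked arc $(y,z)$ joins two states of the same profile, since otherwise $\chi(H)\le(N+1)2^N$.

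Delete $x_{yz}\to z$. The structure is carried by the same graph, and $\varphi$ still holds by Lemma 6. But Adam now wins. He follows a directed path of $H$ towards $y$, repeating his move whenever Eve goes back. If the play reaches $y$, he keeps it between $y$ and $x_{yz}$ forever. □

In particular, the μ-calculus needs no intermediary states on planar structures. On the other hand, $\mathsf{Win}$ is not existential even on the structures carried by subdivided cliques. This is consistent with Theorem 4, since the states $x_{yz}$ have two successors, whereas intermediary states have one.

### 4.3 Least fixpoints of positive rules

We now allow all structures and classify formulas. A *rule system* consists of a goal predicate and finitely many rules
$$X\ \leftarrow\ p_1\wedge\dots\wedge p_i\wedge\mathsf{EX}\,X_1\wedge\dots\wedge\mathsf{EX}\,X_j\qquad(i,j\ge0),$$
interpreted as a least fixpoint. The *value* of a state is the set of predicates derived there. The negation of the goal is always existential, since one can guess a labelling closed under the rules.

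Here a *tree* is a finite labelled tree whose leaves have an empty label and a self-loop. The value of a leaf is included in the value of every state of every structure. A *witness* is a tree that derives the goal at its root. It is *minimal* if replacing the subtree at any inner node by a leaf loses the goal.

Leaves have *rank* 0. The rank of an inner node is the least $h\ge1$ such that all its children have rank at most $h$ and at most one has rank $h$. The rank of a tree is that of its root.

**Theorem 9.** *For a rule system, the following are equivalent over finite Kripke structures:*

1. *the goal is existential;*
2. *the goal is definable in ECTL\*;*
3. *the minimal witnesses have bounded rank.*

Condition (3) corresponds to the bounded pathwidth condition with which Lutz and Sabellek [15] separate NL from PTime-hard queries in the description logic EL. The two-valued gadget below adapts their simulation of path systems. What we add is the equivalence with (1).

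**Proof.** *(2) ⇒ (1)* is Theorem 1.

*(3) ⇒ (2).* A tree *maps to* a state $s$ if some map sends its root to $s$, sends parent–child pairs to transitions, and preserves true propositions. The value of the root is then included in that of $s$. Conversely, a derivation of the goal at $s$ gives a witness that maps to $s$, and we can prune it to a minimal one.

For a set $Y$ of predicates, let $\theta_{Y,h}$ say that some tree of rank at most $h$, with root value including $Y$, maps to the current state. It suffices to express these conditions in ECTL\*. For $h=0$ they are constant. For $h\geq1$, the nodes of rank $h$ in such a tree form a possibly empty path from the root. Hence $\theta_{Y,h}$ holds at $s_0$ iff there are a finite path $s_0\dots s_n$ and sets $Y_0=Y,Y_1,\dots,Y_n$ such that:

* $\theta_{Y_n,h-1}$ holds at $s_n$;
* for $i<n$, each predicate of $Y_i$ has a rule whose propositions hold at $s_i$, and each of whose premises $\mathsf{EX}\,X$ has $X\in Y_{i+1}$ or $s_i\models\mathsf{EX}\,\theta_{\{X\},h-1}$.

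An automaton whose states are the sets $Y_i$ checks this.

*(1) ⇒ (3).* Suppose that $\exists P.\varphi$ defines the goal and that the ranks are unbounded. In a minimal witness $W$, give each inner node $a$ the colour $(\mathrm{val}(a),Z(a))$. Here $\mathrm{val}(a)$ is its value, and $Z(a)$ is the set of values it takes when one inner node of its subtree, possibly $a$, is pruned to a leaf.

If the rank of $W$ exceeds the number of possible colours, some inner node $a$ has two incomparable descendants of its own colour. To see this, take a node of maximal rank with two children of rank one less. Either both subtrees contain its colour, or we recurse in a subtree with one colour fewer. Fix such a node $a$, with colour $(t_1,Z)$.

Cut the two descendants out of the subtree at $a$, obtaining a context $C$ with two holes. Let $f(t)$ be its root value when the first hole has value $t$ and the second has value $t_1$. Define $g$ symmetrically. Both maps fix $t_1$ and send the nonempty set $Z$ into itself.

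Choose $t_0$ in a terminal strongly connected component of the graph of $f$ and $g$ on $Z$. Then $t_0\subseteq t_1$, and $t_0$ is fixed both by a composition that applies $f$ first and by one that applies $g$ first. Taking powers gives two distinct words over $\{f,g\}$, of equal length, that fix $t_0$. Concatenating them gives arbitrarily many such words of a common length.

Stack copies of $C$ into a complete binary tree of that depth, so that holes correspond to words. Keep $j$ holes whose words fix $t_0$, and fill the others with the subtree at $a$. For every $j\ge1$ this gives a context $C_j$ with $j$ holes. Its root has value $t_1$ if all holes have value $t_1$, and value $t_0$ if one hole is changed to $t_0$.

Let $M=(N+1)2^N$. Build a structure as follows.

* The state $y_0$ is the root of a copy of the subtree at $a$.
* For $1\le j\le M$, the state $y_j$ is the root of a copy of $C_j$. For $0\le i<j$, the transition into its hole number $i$ is replaced by two transitions, to $y_i$ and to $y_j$.
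* The initial state is the root of $W$, in which the subtree at $a$ is replaced by $y_M$.

By induction every $y_j$ derives $t_1$, so the goal holds. Fix a labelling that satisfies $\varphi$. Some $N+2$ of the states $y_0,\dots,y_M$ share a profile; let $y_j$ be the last of them. Each representative of $y_j$ leaves $C_j$ at most once. So there is $i<j$ such that $y_i$ has this profile and no representative of $y_j$ uses the transition from $C_j$ to $y_i$. Delete that transition. By Lemma 6, $\varphi$ still holds.

Now assign $t_1$ to $y_l$ for $l<j$, and $t_0$ to $y_l$ for $l\ge j$. Evaluate the other states bottom-up. This assignment is closed under the rules. Indeed, every hole sees only subsets of $t_1$. Moreover, hole $i$ of $C_j$ sees only $t_0$, and so does hole $j$ of $C_l$ for $l>j$. Since $t_0\in Z$, the initial state gets the root value of a properly pruned copy of $W$. By minimality, this value does not contain the goal, a contradiction. □

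### 4.4 Flat formulas

Every CTL formula is equivalent to an existential formula of temporal height at most 2 [10]. The next result shows that no fixed height suffices for CTL\*. In particular, CTL cannot replace CTL\* in Theorems 1 and 4.

**Theorem 10.** *For every $d$ there is $m$ such that $\Psi_m=\mathsf{A\,GF}(p\Leftrightarrow\mathsf X^mp)$ is not defined, even with intermediary states, by an existential formula of path height at most $d$.*

**Proof.** An LTL formula of height at most $d$ is equivalent to a first-order sentence whose quantifier rank $r$ depends only on $d$. For $n\ge2^r$, the words $z^n$ and $z^{n+1}$ agree on sentences of rank $r$, and this agreement is preserved by infinite concatenation (see [18]). Take $m=2^r+1$ and $k=m+1$. Suppose that $\exists P.\varphi$, of path height at most $d$, defines $\Psi_m$ with intermediary states.

*A model of $\Psi_m$.* The structure $K$ has a root, a sink with a self-loop, and the states $(\bar x,a)$. Here $\bar x$ is an increasing $k$-tuple from $\{1,\dots,M\}$, with $M$ large, and $a\in\{+,-\}$ is a *sign*. The proposition $p$ holds exactly at the states of sign $+$. The root leads to every $(\bar x,a)$, and each of these leads to the sink. The other transitions are, for either sign $b$,
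$$(\bar x,+)\to(\bar y,b)\ \text{ if } y_{i+1}<x_i\text{ for all }i<k,$$
$$(\bar x,-)\to(\bar y,b)\ \text{ if } y_{i-1}<x_i\text{ for all }i>1.$$

Suppose a path violates $\mathsf{GF}(p\Leftrightarrow\mathsf X^mp)$. It avoids the sink, and on some suffix the signs at distance $m$ are opposite. The partial sums of these signs are $2m$-periodic and take at most $k$ consecutive values. So there are indices $i_n\in\{1,\dots,k\}$ with $i_{n+1}=i_n\pm1$ according to the $n$-th sign. Entry $i_n$ of the $n$-th tuple then decreases forever, which is impossible. Hence $\Psi_m$ holds at the root. Fix a labelling of $K^\circ$ satisfying $\varphi$.

*A homogeneous cycle.* Let $S=2m+1$ and $\bar x(t)=(t+S,\dots,t+kS)$. A step of sign $-$ can go from $\bar x(t)$ to $\bar x(t+S-1)$. A step of sign $+$ can go to $\bar x(t-S-1)$. In both cases the $2k$ entries are distinct, and their relative order depends only on the sign. Since
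$$(m+1)(S-1)=m(S+1),$$
$m+1$ negative steps followed by $m$ positive steps form a closed walk.

For each sign $a$, split a $2k$-subset of $\{1,\dots,M\}$ into tuples $\bar x,\bar y$ following the relative order for $a$. Colour the subset by listing, for all $a$ and $b$, the profiles of $(\bar x,a)$ and of its intermediary state towards $(\bar y,b)$. The number of colours does not depend on $M$. By Ramsey's theorem, for $M$ large enough there is a homogeneous set containing an order-preserving copy of all the entries of the closed walk.

We obtain a closed walk $s_0,\dots,s_{2m},s_0$ in $K$, with signs $-^{m+1}+^m$. Along it, the profile of a state depends only on its sign, and that of an intermediary state only on the signs of its ends. In particular, $s_0$ and $s_1$ have the same profile.

*A countermodel.* Form $K'$ by adding copies $s'_1,\dots,s'_{2m}$ of $s_1,\dots,s_{2m}$, each with transitions to the successors of its original. Add the cycle $s'_1\to\dots\to s'_{2m}\to s'_1$ and a transition from the root to $s'_1$. The new cycle has signs $-^m+^m$, so $\Psi_m$ fails.

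Let $h$ map $K'^\circ$ to $K^\circ$ by erasing primes, except that the intermediary state $(s'_{2m},s'_1)$ goes to $(s_{2m},s_0)$. Label $K'^\circ$ through $h$. We check the hypothesis of Lemma 5.

First, every type in the profile of $h(s)$ is realised from $s$. If $s$ is not intermediary, every path from $h(s)$ lifts to a path from $s$. If $s$ is intermediary, use its unique successor, whose image has the same profile as the successor of $h(s)$.

Second, no other type is realised. For every transition $s\to s'$, the state $h(s)$ has a successor with the profile of $h(s')$. By backward induction, it is enough that every path have a suffix $\pi$ for which the type of $\lambda(h(\pi))$ lies in the profile of $h(\pi(0))$. This is clear for paths that eventually stay in the old part. Any other path stays on the new cycle. From $s'_1$ it reads a word $(z^{m-1}z')^\omega$, where $z$ is the two-letter word of a step between negative states. The old closed walk reads $(z^mz')^\omega$ from $s_0$. By the choice of $m$ these words have the same type, and it belongs to the common profile of $s_0$ and $s_1$.

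So $\varphi$ holds at the root of $K'^\circ$, a contradiction. □

## 5 Conclusion

For existential formulas, regular path properties need no intermediary states, and with these states one obtains the whole μ-calculus. We have determined exactly when they can be avoided, for every class of graphs and for every positive rule system.

Some questions remain open. Theorem 9 does not cover formulas with AX or greatest fixpoints. Our lower bounds do not allow the single-state quantifier $\forall^1$ of [10], which can detect the transitions we delete. Finally, the translations bound the number of propositions but obtain their LTL formulas from a general theorem. Small explicit formulas would be needed to use them with a solver.

## References

[1] M. Ajtai and R. Fagin. Reachability is harder for directed than for undirected finite graphs. *J. Symbolic Logic* 55, 1990.

[2] A. M. Ben-Amram. Size-change termination, monotonicity constraints and ranking functions. *Logical Methods in Computer Science* 6(3), 2010.

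[3] B. Courcelle. The monadic second-order logic of graphs XIV: uniformly sparse graphs and edge set quantifications. *Theoretical Computer Science* 299, 2003.

[4] G. D'Agostino and M. Hollenberg. Logical questions concerning the μ-calculus: interpolation, Lyndon and Łoś–Tarski. *J. Symbolic Logic* 65, 2000.

[5] M. Dam. CTL\* and ECTL\* as fragments of the modal μ-calculus. *Theoretical Computer Science* 126, 1994.

[6] V. Diekert and P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*. Amsterdam University Press, 2008.

[7] Z. Dvořák. On forbidden subdivision characterizations of graph classes. *European J. Combinatorics* 29, 2008.

[8] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.

[9] D. Janin and G. Lenzi. Relating levels of the mu-calculus hierarchy and levels of the monadic hierarchy. In *LICS*, 2001.

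[10] A. Hossain and F. Laroussinie. QCTL model-checking with QBF solvers. arXiv preprint, October 2020.

[11] D. Kozen. A finite model theorem for the propositional μ-calculus. *Studia Logica* 47, 1988.

[12] O. Kupferman. Augmenting branching temporal logics with existential quantification over atomic propositions. In *CAV*, 1995.

[13] O. Kupferman and M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Computational Logic* 2, 2001.

[14] F. Laroussinie and N. Markey. Quantified CTL: expressiveness and complexity. *Logical Methods in Computer Science* 10(4), 2014.

[15] C. Lutz and L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artificial Intelligence* 308, 2022.

[16] J. Nešetřil and P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[17] A. P. Sistla. *Theoretical Issues in the Design and Verification of Distributed Systems*. PhD thesis, Harvard University, 1983.

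[18] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3. Springer, 1997.

## A Proof of Lemma 8

Suppose that every graph whose subdivision is a subgraph of $G$ is $c$-colourable. Following the approach of [7], we bound the star chromatic number of $G$ in terms of $c$.

We first bound the degeneracy. A subgraph of minimum degree at least $2d$ contains a bipartite subgraph of minimum degree at least $d$. Let its sides be $A$ and $B$, with $|A|\ge|B|$. Put each vertex of $B$ into $B'$ independently with probability $1/(8c^2)$. Let $A'$ be the set of vertices of $A$ with at least $2c$ neighbours in $B'$. If $d$ is large in terms of $c$, then
$$\mathbb E|A'|\ge|A|/2>\mathbb E\big(2c^2|B'|\big).$$
Fix an outcome with $|A'|>2c^2|B'|$.

Let each vertex of $A'$ independently choose a random pair of distinct neighbours in $B'$. These pairs form a graph on $B'$ whose subdivision lies in $G$. Under a fixed $c$-colouring of $B'$, each pair is monochromatic with probability at least $1/(2c)$. The expected number of proper $c$-colourings is therefore at most $c^{|B'|}e^{-|A'|/(2c)}<1$, a contradiction.

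Thus $G$ has an acyclic orientation with out-degrees at most some $D=D(c)$, and a proper colouring with $D+1$ colours. Number the out-neighbours of each vertex. For a colour class $U$ and $i<j$, join two vertices of $U$ if they are the $i$-th and $j$-th out-neighbours of some vertex. The subdivision of this graph lies in $G$, so it is $c$-colourable. Refining by all these colourings, we make the out-neighbours of each vertex differently coloured.

The graph joining the ends of directed paths of length two is $D^2$-degenerate. Refine once more by a proper colouring of it. The number of colours still depends only on $c$. In any two-coloured path on three vertices, both edges now point to the middle vertex. The middle edge of a two-coloured path on four vertices would have to point both ways, so we have a star colouring. □
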